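\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathcal{C}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Px}{\mathcal{P}_x}

\begin{document}

\begin{frontmatter}

\title{An Elementary Proof of Validity for Hybrid Monte-Carlo on Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hybrid Monte-Carlo (HMC) can be run directly on a Hilbert space when its target has a
density with respect to a Gaussian law. Beskos, Kalogeropoulos and Pazos proved that the
algorithm preserves its target whenever the preconditioned force lies almost surely in the
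Cameron-Martin space. Their proof, like its later refinements, follows a Radon-Nikodym
derivative along the numerical trajectory. We give a shorter, self-contained proof of the
same theorem, and of reversibility, under the same assumption. One real coordinate is added
to the state, from which the integrator draws the energy for its velocity updates. Every
sub-step then preserves one fixed measure, because a shear of the plane preserves area, and
the accept/reject step becomes a measure-preserving involution. The argument does not invoke
the Cameron-Martin theorem, a general Metropolis-Hastings theorem, or any recursion for
densities.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Many statistical models contain an unobserved function, such as the path of a diffusion,
whose posterior has to be explored by Markov chain Monte-Carlo (MCMC). A sampler that is
valid on the function space itself can be expected to withstand refinement of the mesh on
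which it is implemented. Such samplers exist for targets $\Pi$ of the form:
\begin{equation}
\label{eq:target}
\Pi(dx) = \exp\{-\Phi(x)\}\,\Pi_0(dx)\ ,\qquad \Pi_0 = N(0,\Cov)\ ,
\end{equation}
on a separable Hilbert space $\Hs$. This paper concerns the version of Hybrid Monte-Carlo
(HMC) introduced for these targets in \cite{bpss}.

In finite dimensions, the validity of HMC \cite{duane} takes a few lines, since the
integrator is time-reversible and preserves volume. In infinite dimensions there is no
Lebesgue measure to preserve, and the energy is almost surely infinite. The proof in
\cite{bpss} passes to the limit from finite dimensions, under Lipschitz conditions on the
derivative $\delta\Phi$. Beskos, Kalogeropoulos and Pazos \cite[Theorem 3.1]{bkp} removed
these conditions. They require only that $\Cov\,\delta\Phi(x)$ lie almost surely in the
Cameron-Martin space, which allows $\Phi$ to contain stochastic integrals. They use the
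Cameron-Martin theorem to derive a recursion for the density of the trajectory, solve it,
identify the resulting product in terms of the energy error, and then verify invariance. The
method was extended in \cite{geom}.

The most streamlined treatment we know of is that of Glatt-Holtz, Krometis and Mondaini
\cite[Theorem 4.18]{gkm}. There, the final verification is delegated to a general theorem
on Metropolis-Hastings kernels built from involutions (see also \cite{tierney,all}). That
theorem takes a Radon-Nikodym derivative as its input, and the derivative is again computed
from the Cameron-Martin theorem and a product formula for iterated push-forwards. The recent
work \cite{lazy} reduces the acceptance ratio to a finite product, but for gradients with
finitely many non-zero coordinates.

The contribution of this paper is a proof of the theorem of \cite{bkp}, at full strength, in
which the density of the trajectory plays no part. We add a real coordinate $s$ to the
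position and velocity $(x,v)$, and subtract from $s$ the kinetic energy gained at each
velocity update. Every sub-step of the integrator then preserves the measure
$\Pi_0(dx)\,\Pi_0(dv)\,e^{-s}ds$, which takes over the role of volume. The target
corresponds to the region $s\ge\Phi(x)$, and a proposal is accepted exactly when its
trajectory ends in that region. The only calculation needed is a change of variables in
$\R^2$.

\subsection{Auxiliary Energy Variables}

The device of an extra coordinate is an old one. It appears as the `demon' of Creutz
\cite{creutz} and, in the form $e^{-s}$, as the height variable of slice sampling
\cite{slice}. Closest to our last step is Neal \cite[Sections 2--3]{shortcut}, who uses an
exponential variable to write finite-dimensional Random-walk Metropolis as a
measure-preserving involution, and notes that such an involution can be switched off on a
suitable set. In ergodic theory, the lifting of a nonsingular map to a measure-preserving
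one with an additional real coordinate is the Maharam extension \cite{maharam}; see
\cite{mv} for its use with Gaussian measures. What we add is the observation that lifting
each sub-step separately, with respect to the Gaussian law and with $s$ ranging over the
whole line, makes the density calculations of \cite{bkp,gkm} unnecessary.

Section \ref{sec:gauss} establishes the one property of Gaussian laws that we need. Section
\ref{sec:hmc} specifies the algorithm and proves the theorem. Section \ref{sec:further}
applies the same argument to some variants of the algorithm, and Section \ref{sec:disc}
compares it with the earlier proofs.

\section{Translations of Gaussian Measures}
\label{sec:gauss}

As in \cite{bkp}, $\Cov$ is an injective covariance operator on $\Hs$. Let $\{\phi_p\}$ be
an orthonormal basis of eigenvectors, with eigenvalues $\lambda_p>0$, and write
$v_p=\langle v,\phi_p\rangle$. Under $\Pi_0$ the coordinates are independent, with
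$v_p\sim N(0,\lambda_p)$. The Cameron-Martin space is:
\begin{equation*}
\Hs_0=\mathrm{Im}\,\Cov^{1/2}
=\Big\{\,b\in\Hs:\ \sum_p b_p^2/\lambda_p<\infty\,\Big\}\ .
\end{equation*}
Apart from Tonelli's theorem, we use two textbook facts. The law of a centred Gaussian
family is determined by its covariances. A series of independent centred variables with
summable variances converges almost surely and in $L^2$.

For $b\in\Hs_0$ and $v\in\Hs$, the kinetic energy gained in moving from $v$ to $v+b$ is:
\begin{equation}
\label{eq:w}
w(b,v)=\sum_{p\ge1}\frac{(v_p+b_p)^2-v_p^2}{2\lambda_p}\ .
\end{equation}
We put $w(b,v)=0$ if the series does not converge, so $w$ is a real Borel function.
Replacing $v$ by $-v-b$ changes the sign of every term. Hence, for all $b$ and $v$:
\begin{equation}
\label{eq:odd}
w(b,-v-b)=-w(b,v)\ .
\end{equation}

\begin{prop}
\label{prop:shear}
Let $b\in\Hs_0$. The series (\ref{eq:w}) converges for $\Pi_0$-almost all $v$, and the map
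$(v,s)\mapsto(v+b,\,s-w(b,v))$ preserves the measure $\Pi_0(dv)\,e^{-s}ds$ on
$\Hs\times\R$.
\end{prop}

\begin{proof}
The case $b=0$ is trivial. Otherwise write $b=c\,n$, with $c>0$ and
$\sum_p n_p^2/\lambda_p=1$. For $v\sim\Pi_0$, set:
\begin{equation*}
t=\sum_p n_pv_p/\lambda_p\ ,\qquad u=v-t\,n\ .
\end{equation*}
The terms of the series are independent centred Gaussians whose variances sum to $1$, so it
converges a.s.\ and $t\sim N(0,1)$. Thus (\ref{eq:w}) converges a.s.\ to $ct+c^2/2$. The
variables $t,u_1,u_2,\ldots$ are jointly Gaussian and $\Exp\,[\,t\,u_p\,]=n_p-n_p=0$, so $t$
is independent of $u$.

Now write $v=u+t\,n$ and hold $u$ fixed. The measure on the pair $(t,s)$ is
$(2\pi)^{-1/2}e^{-(t^2/2+s)}\,dt\,ds$, and the map is:
\begin{equation*}
(t,s)\mapsto(\,t+c,\ s-ct-c^2/2\,)\ .
\end{equation*}
This affine shear preserves both area and the value of $t^2/2+s$, so it preserves the
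measure. Integrating over the law of $u$ gives the result.
\end{proof}

\section{HMC on Hilbert Space}
\label{sec:hmc}

The functions $\Phi$ and $\Cov\,\delta\Phi$ are measurable, with values in $\R$ and $\Hs$
respectively, and need only be defined $\Pi_0$-almost everywhere. The normalising constant
of $\Pi$ is included in $\Phi$. The hypothesis is Assumption 3.1 of \cite{bkp}.

\begin{ass}
\label{ass:cm}
For $\Pi_0$-almost all $x$, we have $\Cov\,\delta\Phi(x)\in\Hs_0$.
\end{ass}

Fix a step-size $h>0$ and put $b(x)=-\tfrac h2\,\Cov\,\delta\Phi(x)$. Choose a Borel set $D$
with $\Pi_0(D)=1$ on which $\Phi$ and $b$ are defined and Borel, with $b\in\Hs_0$. Off $D$,
set both equal to zero. Proposition \ref{prop:lift}(iii) will show that neither this
convention nor the one for divergent series affects the algorithm.

\subsection{The Algorithm}

The integrator of \cite{bpss,bkp} is built from a `kick' and a rotation:
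\begin{align*}
\Xi(x,v)&=(\,x,\ v+b(x)\,)\ ;\\
\tilde\Xi(x,v)&=(\,x\cos h^*+v\sin h^*,\ -x\sin h^*+v\cos h^*\,)\ .
\end{align*}
One step is $\Psi=\Xi\circ\tilde\Xi\circ\Xi$, and a proposal consists of $I\ge1$ steps. The
angle $h^*$ is arbitrary; the choice in \cite{bkp} is $\cos h^*=(1-h^2/4)/(1+h^2/4)$. Table
\ref{tab:hmc} gives one transition of the chain. There, $\Px(x,v)=x$, and $\Delta H$ is the
energy difference specified next.

\begin{table}[!h]
\hrule
\medskip
\noindent{\itshape One HMC transition from $x\in\Hs$:}
\begin{enumerate}
\item[(i)] Draw $v\sim N(0,\Cov)$, independently of $x$.
\item[(ii)] Compute $x^\star=\Px\,\Psi^I(x,v)$.
\item[(iii)] Return $x'=x^\star$ with probability $1\wedge\exp\{-\Delta H(x,v)\}$, and
$x'=x$ otherwise.
\end{enumerate}
\hrule
\caption{The Hilbert space sampler of \cite{bpss,bkp} for the target (\ref{eq:target}).}
\label{tab:hmc}
\end{table}

\subsection{The Energy Difference}

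The Hamiltonian is formally:
\begin{equation*}
H(x,v)=\Phi(x)+\sum_p\frac{x_p^2+v_p^2}{2\lambda_p}\ .
\end{equation*}
In infinite dimensions the sum diverges a.s., so the difference
$\Delta H=H\circ\Psi^I-H$ is taken coordinate by coordinate. A rotation leaves each
$x_p^2+v_p^2$ unchanged, and a kick contributes the series (\ref{eq:w}). So, if $(x^j,v^j)$
is the state just before the $j$th of the $2I$ kicks in $\Psi^I$, the meaning of $\Delta H$
is:
\begin{equation}
\label{eq:dH}
\Delta H(x,v)=\Phi(x^\star)-\Phi(x)+W(x,v)\ ,\qquad
W(x,v)=\sum_{j=1}^{2I}w\big(b(x^j),v^j\big)\ .
\end{equation}

\begin{rem}
This is the quantity used in \cite[Section 3.4]{bkp}. In the notation
$g=-\Cov^{1/2}\delta\Phi$ of that paper, expanding the squares in (\ref{eq:w}) gives, for a
kick from $v$ to $v'=v+b(x)$:
\begin{align*}
w(b(x),v)&=\langle\tfrac h2\,g(x),\Cov^{-1/2}v\rangle+\tfrac12|\tfrac h2\,g(x)|^2\\
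&=\langle\tfrac h2\,g(x),\Cov^{-1/2}v'\rangle-\tfrac12|\tfrac h2\,g(x)|^2\ ,
\end{align*}
with the pairings read as series. These are the terms that appear there for the first and
the second kick of each step.
\end{rem}

\subsection{Proof of Validity}
\label{sec:proof}

On $\Hs\times\Hs\times\R$, consider the $\sigma$-finite measure:
\begin{equation*}
m(dx,dv,ds)=\Pi_0(dx)\,\Pi_0(dv)\,e^{-s}ds\ ,
\end{equation*}
and the following versions of the kick, the rotation and the reversal of velocity:
\begin{align*}
K(x,v,s)&=\big(\,\Xi(x,v),\ s-w(b(x),v)\,\big)\ ;\\
R(x,v,s)&=\big(\,\tilde\Xi(x,v),\ s\,\big)\ ;\\
S(x,v,s)&=(x,-v,s)\ .
\end{align*}
Writing composition as a product, put $G=(KRK)^I$ and $F=SG$. By construction:
\begin{equation}
\label{eq:G}
G(x,v,s)=\big(\,\Psi^I(x,v),\ s-W(x,v)\,\big)\ .
\end{equation}

\begin{prop}
\label{prop:lift}
Under Assumption \ref{ass:cm}:
\begin{itemize}
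\item[(i)] $K$, $R$ and $S$ preserve $m$, and hence so do $G$ and $F$.
\item[(ii)] $GSG=S$, and hence $F^2$ is the identity.
\item[(iii)] For $\Pi_0\otimes\Pi_0$-almost all $(x,v)$, every position on the trajectory
lies in $D$ and all $2I$ series in (\ref{eq:dH}) converge.
\end{itemize}
\end{prop}

\begin{proof}
(i) For $K$, apply Proposition \ref{prop:shear} at each fixed $x$. The maps $R$ and $S$ fix
$s$, and act linearly on $(x,v)\sim\Pi_0\otimes\Pi_0$ without changing its covariance.

(ii) By (\ref{eq:odd}):
\begin{equation*}
KSK(x,v,s)=K\big(x,\,-v-b(x),\,s-w(b(x),v)\big)=(x,-v,s)\ .
\end{equation*}
So $KSK=S$. Also $RSR=S$, since $SRS$ is the rotation by $-h^*$. The word $G$ is a
palindrome in $K$ and $R$, so $GSG$ cancels from the centre outwards to $S$.

(iii) The states for which $x\notin D$ or the series $w(b(x),v)$ diverges form an $m$-null
set, by Proposition \ref{prop:shear}. By (i), so does the preimage of this set under any
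word in $K$ and $R$. Membership of these preimages does not depend on $s$, which gives the
claim.
\end{proof}

\begin{thm}
\label{thm:main}
Under Assumption \ref{ass:cm}, the transition in Table \ref{tab:hmc} is reversible with
respect to $\Pi$. In particular, it leaves $\Pi$ invariant.
\end{thm}

\begin{proof}
Take independent $x\sim\Pi$, $v\sim\Pi_0$ and $\epsilon\sim\mathrm{Exp}(1)$, and set
$z=(x,v,\Phi(x)+\epsilon)$. Since $e^{-\Phi(x)}e^{-\epsilon}=e^{-s}$ for
$s=\Phi(x)+\epsilon$, the law of $z$ is the restriction of $m$ to:
\begin{equation*}
A=\{(x,v,s):\ s\ge\Phi(x)\}\ .
\end{equation*}
By (\ref{eq:G}) and (\ref{eq:dH}):
\begin{equation}
\label{eq:accept}
Fz\in A\iff\Phi(x)+\epsilon-W(x,v)\ge\Phi(x^\star)\iff\epsilon\ge\Delta H(x,v)\ .
\end{equation}
Given $(x,v)$, this event has probability $1\wedge e^{-\Delta H(x,v)}$. So the next state
$x'$ can be realised as the first component of $Jz$, where $J:A\to A$ is given by:
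\begin{equation*}
J=F\ \text{ on } B=A\cap F^{-1}A\ ;\qquad J=\text{identity}\ \text{ on } A\setminus B\ .
\end{equation*}
As $F$ is an $m$-preserving involution, it maps $B$ onto itself, and $J$ is an
$m$-preserving involution of $A$. Thus $Jz$ has the law of $z$, and $(z,Jz)$ has the law of
$(Jz,J^2z)=(Jz,z)$. Taking first components, $(x,x')$ has the law of $(x',x)$.
\end{proof}

\begin{rem}
In \cite{bkp} the chain is started from $\Pi_0$. Any Borel null set may be removed from $D$,
so Proposition \ref{prop:lift}(iii) shows that, from an initial law absolutely continuous
with respect to $\Pi_0$, the proposal avoids any given $\Pi_0$-null set. Absolute continuity
therefore persists, and the algorithm is a.s.\ well-defined at every iteration.
\end{rem}

\begin{rem}
The density on which the proof in \cite{bkp} rests can be read off afterwards. The
$m$-preserving bijection $G$ maps $A$ onto the set
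$\{s\ge\Phi(x)-\Delta H(\Psi^{-I}(x,v))\}$. Integrating out $s$ shows that the image of
$\Pi\otimes\Pi_0$ under $\Psi^I$ has density $\exp\{\Delta H(\Psi^{-I}(x,v))-\Phi(x)\}$ with
respect to $\Pi_0\otimes\Pi_0$.
\end{rem}

\section{Validity of Related Samplers}
\label{sec:further}

The proof of Theorem \ref{thm:main} is complete, and this section only illustrates its
reach. The integrator entered the proof through Proposition \ref{prop:lift}, and the target
through the set $A$, so each can be changed separately.

\subsection{Surrogate Forces and Other Velocity Laws}

The first extension concerns samplers of the kind studied in \cite{geom,gkm}.

\begin{prop}
\label{prop:surrogate}
Replace $\Psi^I$ by any palindromic composition of rotations and kicks
$(x,v)\mapsto(x,v+b_j(x))$, for Borel maps $b_j:\Hs\to\Hs_0$. Let $(x^\star,v^\star)$ be its
output, and define $\Delta H$ by summing over the kicks as in (\ref{eq:dH}). Given $x$, draw
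$v$ from a probability law $e^{-V(x,v)}\Pi_0(dv)$, with $V$ real and Borel, and accept
$x^\star$ with probability:
\begin{equation*}
1\wedge\exp\{-\Delta H(x,v)-V(x^\star,-v^\star)+V(x,v)\}\ .
\end{equation*}
The resulting transition is reversible with respect to $\Pi$.
\end{prop}
\begin{proof}
This is given in \ref{app:proofs}.
\end{proof}

\subsection{Continuing a Rejected Trajectory}

The `extra chance' method of \cite{sohl,campos} continues the trajectory after a rejection.
Its Hilbert space version, with full refreshment of the velocity, needs no further Gaussian
calculation. Let $\Delta H_k$ be the energy difference (\ref{eq:dH}) for $kI$ steps.

\begin{prop}
\label{prop:extra}
Let Assumption \ref{ass:cm} hold and fix $M\ge1$. Given $x$, draw $v\sim\Pi_0$ and
$\epsilon\sim\mathrm{Exp}(1)$ independently. Move to $\Px\Psi^{kI}(x,v)$ for the smallest
$k\in\{1,\ldots,M\}$ with $\Delta H_k(x,v)\le\epsilon$, and stay at $x$ if there is none.
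The resulting transition is reversible with respect to $\Pi$.
\end{prop}
\begin{proof}
This is given in \ref{app:proofs}.
\end{proof}

\section{Discussion}
\label{sec:disc}

The proofs in \cite{bkp,gkm} have three stages, which compare with the present argument as
follows.

\begin{itemize}
\item They treat a single kick by citing the Cameron-Martin theorem. Here this is
Proposition \ref{prop:shear}, proved in full by a shear of the plane. The proposition is
equivalent to the Cameron-Martin formula, and splitting off one Gaussian direction is a
standard idea. Its advantage is that it asserts preservation of a measure, a property that
passes to compositions with no calculation.

\item They then compute the density after $I$ steps and relate it to the energy difference.
This is the main labour in \cite[Section 3.4]{bkp}, and it has no counterpart here. It
matters for this that $m$ is not restricted to $A$: intermediate states may leave $A$, and
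only the two ends of a trajectory are tested.

\item Finally, they verify the accept/reject rule, by a calculation with that density or by
a general theorem on involutive kernels. Here the verification is the observation that an
involution $F$ maps $A\cap F^{-1}A$ onto itself.
\end{itemize}

Like the theorem of \cite{bkp}, our result concerns the exactness of the sampler for every
step-size. Ergodicity and mesh-free rates of convergence are separate questions, which
require further conditions on $\Phi$ and on the tuning parameters.

\appendix
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:surrogate}]
Lift each kick and rotation as in Section \ref{sec:proof}, and let $G$ be the composition of
the lifts. Each factor $L$ preserves $m$ and satisfies $LSL=S$, by the proof of Proposition
\ref{prop:lift}. As $G$ is a palindrome, $F=SG$ is an $m$-preserving involution. For
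$x\sim\Pi$ and an independent $\epsilon\sim\mathrm{Exp}(1)$, the law of
$z=(x,v,\Phi(x)+V(x,v)+\epsilon)$ is the restriction of $m$ to
$A=\{s\ge\Phi(x)+V(x,v)\}$. Moreover:
\begin{equation*}
Fz\in A\iff\epsilon\ge\Delta H(x,v)+V(x^\star,-v^\star)-V(x,v)\ .
\end{equation*}
This replaces (\ref{eq:accept}), and the rest of the proof of Theorem \ref{thm:main} is
unchanged.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:extra}]
Take $G$, $A$ and $z$ as in Section \ref{sec:proof}, and note that $SA=A$. For
$1\le k\le M$, let $B_k$ be the set of states $y$ such that $G^jy\in A$ for $j=0$ and $j=k$,
and for no $j$ in between. These sets are disjoint. By (\ref{eq:accept}), the algorithm
selects $k$ exactly when $z\in B_k$.

By Proposition \ref{prop:lift}, $F_k=SG^k$ is an $m$-preserving involution and
$G^jF_k=SG^{k-j}$. The definition of $B_k$ is symmetric under $j\mapsto k-j$, so $F_k$ maps
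$B_k$ onto itself. The map $J$ equal to $F_k$ on each $B_k$, and to the identity on the rest
of $A$, is therefore an $m$-preserving involution of $A$. Hence $(z,Jz)$ has the law of
$(Jz,z)$, and the next state is the first component of $Jz$.
\end{proof}

\end{document}
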